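\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NH}{\widetilde H}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Quantizing With One Hadamard Transform:\\ Linear-Time Preprocessing Replaces the Other Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-based quantizers are designed for Gaussian coordinates, and they rely on a random rotation to produce such coordinates from an arbitrary input in $\R^d$. Ben-Basat et al.\ recently proved that two randomized Hadamard transforms (RHTs) achieve this for single coordinates, and three for blocks of fixed size, with error $\OO(d^{-1/2})$. They also skip a transform when a linear-time test finds the input flat. We ask whether linear-time work can replace the extra transforms for \emph{every} input, and we show that it can.

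We construct a data-oblivious random orthogonal map that is applied in $\OO(d)$ time, after which a single Hadamard transform makes each coordinate Gaussian up to $\OO(1/d)$ in total variation. No random rotation has a better worst-case rate. At the same cost, we make blocks of size $k$ Gaussian up to $\OO(k^2/d)$, and we recover the Gaussian error of every vector quantization codebook whenever $k=o(d)$. The main ingredient is a random orthogonal matrix of bounded expected size in which a random entry, after rescaling, has exactly the magnitude distribution of a Gaussian.

Finally, we show that the obstacle was the random signs of the RHT. If independent signs directly precede the Hadamard transform, then error $\OO(1/d)$ requires preprocessing with as many planar rotations as a second transform, up to $\OO(d)$.
\end{abstract}

\section{Introduction}

Many quantizers rotate their input at random and then apply a codebook designed for the Gaussian distribution. Examples include gradient compression (DRIVE~\cite{drive}, EDEN~\cite{eden}, and QUIC-FL~\cite{quic}) and model weight quantization (HIGGS~\cite{higgs}). Their analyses start from a uniform random rotation (URR), under which each normalized coordinate is within $\OO(1/d)$ of a Gaussian in total variation~\cite{df}. As a dense rotation is slow, implementations use the randomized Hadamard transform (RHT): random signs followed by a fast Walsh--Hadamard transform (FWHT).

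One RHT does not produce Gaussian coordinates from sparse inputs. Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy, and Vargaftik~\cite{source} proved that two RHTs do, with error $\OO(d^{-1/2})$ in the Kolmogorov and 1-Wasserstein distances. Zilca and Mendelson~\cite{zm} independently obtained similar bounds and showed that the exponent is tight for two RHTs. For vector quantization (VQ), \cite{source} shows that two RHTs can fail and that three suffice for blocks of fixed size, and it suggests that growing blocks may need a fourth. These guarantees double or triple the cost of the rotation. To avoid some of this cost, \cite{source} proposes an $\OO(d)$-time test that skips a transform when the input is already flat. Sparse inputs still pay in full.

This leads to the question we study: \emph{can $\OO(d)$ operations replace the extra transforms for all inputs, without looking at the input?} There is good reason to expect a negative answer. The first RHT is there to spread the input over many coordinates so that a central limit theorem applies to the second, and $\OO(d)$ planar rotations spread a typical basis vector over only $\OO(1)$ coordinates in the sense of entropy.

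We show that the answer is positive, because the central limit theorem is not needed. Multiplying the Hadamard matrix by a suitable block-diagonal matrix rewrites each short segment of each row as a row of any small orthogonal matrix we choose. We construct small orthogonal matrices whose entries already have Gaussian magnitudes. Every row of the product then behaves like a Gaussian vector, whatever the input is.

Several earlier methods use one transform and give up something else. Feng et al.~\cite{dash} and Lin et al.~\cite{lmw} combine one RHT with a particular dithered scalar quantizer, which matches the URR error constant as the number of bits grows. Our guarantees hold for any given quantizer at any bit budget. A Hadamard matrix times a Gaussian diagonal, as used in Fastfood~\cite{fastfood}, has Gaussian rows, but it is not orthogonal and its inverse amplifies the quantization noise. The transposes of Genz's random butterfly matrices~\cite{genz} are orthogonal and have uniformly distributed rows. However, they replace every step of the FWHT by a general planar rotation, which adds $\Theta(d\log d)$ multiplications. We keep the FWHT unmodified and use $\OO(d)$ multiplications.

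We obtain the following results (see also Table~\ref{tab:summary}).
\begin{itemize}
\item \textbf{Optimal Scalar Marginals From One Transform.} One FWHT and $\OO(d)$ further operations give a random rotation under which every coordinate of every input is within $\OO(1/d)$ of a Gaussian in the total variation, Kolmogorov, and 1-Wasserstein distances (Theorem~\ref{thm:scalar}). The additive terms that \cite{source} obtains for DRIVE and QUIC-FL drop from $\OO(d^{-1/2})$ to $\OO(1/d)$.
\item \textbf{VQ From One Transform.} With the same number of operations, blocks of size $k$ are within $\OO(k^2/d)$ of a Gaussian in total variation. Moreover, the root-mean-square error of an arbitrary codebook is within $\OO(\sqrt{k/d})$ of its Gaussian value, which covers all $k=o(d)$ (Theorem~\ref{thm:block} and Corollary~\ref{cor:vq}). A variant also controls the error of a single draw of the rotation (Theorem~\ref{thm:draw}).
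\item \textbf{Lower Bounds.} The rate $1/d$ is optimal among all random rotations. Counted in planar rotations, our cost is optimal up to an additive $\OO(d)$. A rotation that ends with an RHT needs a second transform's worth of preprocessing to reach this rate (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Rotation & Operations & One coordinate & VQ error gap, block size $k$\\
\midrule
1 RHT & $d\log_2d+\OO(d)$ & $\Theta(1)$ & need not vanish\\
2 RHTs~\cite{source,zm} & $2d\log_2d+\OO(d)$ & $\Theta(d^{-1/2})$ & need not vanish\\
3 RHTs~\cite{source} & $3d\log_2d+\OO(d)$ & $\OO(d^{-1/2})$ & $\OO(d^{-1/2})$ for fixed $k$ and codebook\\
\textbf{This paper} & $d\log_2d+\OO(d)$ & $\Theta(1/d)$ & $\OO\big(\min\{k^2/d,\sqrt{k/d}\}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees. The third column is the 1-Wasserstein distance to a Gaussian. The last column compares the expected squared error per coordinate with its Gaussian value. Our bound there is uniform over all $k$ and all codebooks whose Gaussian error is at most $1$.}
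\label{tab:summary}
\end{table}

\section{Notations and definitions}

\textbf{Hadamard matrices.} For a power of two $n$, let $(H_n)_{ij}=(-1)^{\langle i,j\rangle}$, where $0\le i,j<n$ are read as binary vectors, and let $\NH_n=H_n/\sqrt n$. The FWHT applies $H_n$ with $n\log_2n$ additions and subtractions. An RHT is $\NH_dD$, where $D$ is a diagonal of independent uniform signs. Throughout, $d\ge256$ is a power of two.

\textbf{Distances.} For random vectors $X,Y$ in $\R^k$, we use the weighted total variation distance
\[
d_*(X,Y)=\sup\Big\{\big|\E f(X)-\E f(Y)\big|\;:\;f\text{ measurable},\ |f(v)|\le1+\|v\|_2^2/k\Big\}.
\]
It is at least the total variation distance $\dtv$. For $k=1$, it is also at least the Kolmogorov distance and the 1-Wasserstein distance $W_1$. The distance $W_2(X,Y)$ is the infimum of $(\E\|X-Y\|_2^2)^{1/2}$ over all couplings.

\textbf{Gaussians and constants.} We write $G\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_k)$. The letter $C$ denotes an absolute constant that may change between occurrences.

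\textbf{Cost.} We count the real arithmetic operations needed to apply a rotation after it has been drawn. The encoder and decoder share the rotation, which is independent of the input.

\section{Using one Hadamard transform}\label{sec:one}

\subsection{Small orthogonal matrices with Gaussian entries}

Call a $\nu\times\nu$ matrix $A$ \emph{balanced} if $AA^\top=\nu I$ and all its rows have the same multiset of squared entries. Its \emph{profile} is the distribution of the square of a uniformly random entry of a row. Every profile has mean $1$, and $H_n$ is balanced with profile $\delta_1$. A Kronecker product of balanced matrices is balanced, and its profile is the distribution of a product of independent samples from the two profiles.

We want a random balanced matrix whose average profile is exactly the distribution of $G^2$. Its order must be unbounded, since squared entries are at most $\nu$. Rescaled URRs of random order are no substitute, as their entries have fourth moment $3\nu/(\nu+2)<3$. We instead combine classical orthogonal designs~\cite{gs} with the following result on \emph{complete mixability}, stated in the scaling that we need.

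\medskip
\noindent\textbf{Theorem of Wang and Wang~\cite{ww}.} Let $P$ be a probability distribution on $[0,n]$ with a nonincreasing density and mean $1$, where $n\ge2$ is an integer. Then there are random variables $t_1,\dots,t_n$, each with distribution $P$, such that $t_1+\dots+t_n=n$ almost surely.

\begin{lemma}[A balanced matrix with Gaussian profile]\label{lem:gadget}
There is a random balanced matrix $A$, whose order $\nu\ge16$ is a random power of two, such that the average profile of $A$ is the distribution of $G^2$ and
\[
\Pbb(\nu\ge16\cdot2^j)\le\min\big\{4^{-j},\;2^{j+3}e^{-2^j}\big\}\qquad\text{for all integers }j\ge0.
\]
\end{lemma}

\begin{proof}
We first obtain the exponential distribution $e^{-t}\,dt$ as an average profile, treating $t>8$ and $t\le8$ separately. Let $\mathsf U_s$ be the uniform distribution on $[0,s]$.

\textbf{Step 1: Matrices with two large entries per row.} Define
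\[
K_1=(0),\qquad K_{2n}=\begin{pmatrix}K_n&K_n+I\\K_n-I&-K_n\end{pmatrix}.
\]
By induction, $K_n$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $K_n^2=-(n-1)I$. Given $t>8$, let $n=n(t)\ge32$ be the power of two with $n/4<t\le n/2$, and let $s=2(n-t)/(n-1)\in[1,2]$. For $v\in[0,1]$, set
\[
A_{t,v}=I_n\otimes X+K_n\otimes Y,\qquad
X=\sqrt t\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
Y=\sqrt s\begin{pmatrix}\sqrt v&\sqrt{1-v}\\\sqrt{1-v}&-\sqrt v\end{pmatrix}.
\]
The matrix $YX^\top$ is a multiple of a planar reflection, so it is symmetric. Hence
\[
A_{t,v}A_{t,v}^\top=\big(2t+(n-1)s\big)I+K_n\otimes(YX^\top-XY^\top)=2nI.
\]
The squared entries of each row are two copies of $t$ and $n-1$ copies each of $sv$ and $s(1-v)$. Thus $A_{t,v}$ is balanced, and for uniform $v$ its average profile is $\frac1n\delta_t+\frac{n-1}n\mathsf U_s$.

\textbf{Step 2: The tail.} Mix these matrices with weight $n(t)e^{-t}\,dt$ over $t>8$. The total weight is
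\[
w\le\sum_{n=32,64,\dots}ne^{-n/4}<0.011,
\]
and the mixed profile is the measure $e^{-t}\one_{t>8}\,dt+\int_1^2h(s)\,\mathsf U_s\,ds$. Here $h$ is the density of the image of $(n-1)e^{-t}\,dt$ under $t\mapsto s$. For each $n$ we have $|dt/ds|=(n-1)/2$, so
\[
h(s)\le\sum_{n=32,64,\dots}\frac{(n-1)^2}2\,e^{-n/4}<0.17.
\]

\textbf{Step 3: The bulk.} Comparing densities gives
\[
e^{-t}\one_{0\le t\le8}\,dt=\int_0^8se^{-s}\,\mathsf U_s\,ds+8e^{-8}\,\mathsf U_8.
\]
On $[1,2]$ we have $se^{-s}\ge2e^{-2}>0.27>h(s)$. Therefore, the exponential distribution minus the measure from Step 2 is a nonnegative mixture of the $\mathsf U_s$ with $s\le8$. This remainder has a nonincreasing density on $[0,8]$. Its mass and its first moment both equal $1-w$, since every profile has mean $1$. Applying the theorem of Wang and Wang to the normalized remainder gives $t_1,\dots,t_8$ with that distribution and with sum $8$.

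Consider the $8\times8$ matrix of left multiplication by the octonion with coefficients $\sqrt{t_1},\dots,\sqrt{t_8}$. Each of its rows is a signed permutation of these coefficients, and it is $\sqrt8$ times an orthogonal matrix because the octonion norm is multiplicative. It is thus balanced, and its average profile is the normalized remainder. Giving it weight $1-w$ completes a random balanced matrix $A'$ with exponential average profile.

\textbf{Step 4: From exponential to Gaussian.} Let
\[
A=A'\otimes\sqrt2\begin{pmatrix}\cos\phi&-\sin\phi\\\sin\phi&\cos\phi\end{pmatrix}
\]
for an independent uniform angle $\phi$. Its average profile is the distribution of $2T\cos^2\phi$ with $T$ exponential and independent of $\phi$. By the Box--Muller formula, this is the distribution of $G^2$.

The order of $A$ is $16$ in the bulk and $4n(t)$ in the tail. For $j=1,2$, we have $\Pbb(\nu\ge16\cdot2^j)=w$, which satisfies both bounds. For $j\ge3$, the probability is at most $\sum_{n\ge2^{j+2}}ne^{-n/4}\le2^{j+3}e^{-2^j}$, where $n$ ranges over powers of two. This is below $4^{-j}$ when $j\ge4$, and for $j=3$ we use $w<4^{-3}$.
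\end{proof}

We realize $A$ as $A(u)$ for a uniform $u\in(0,1)$, listing the larger orders first so that the order $\nu(u)$ is nonincreasing in $u$. Lemma~\ref{lem:gadget} then gives
\begin{equation}\label{eq:fits}
\nu(u)\le16\cdot2^j\qquad\text{whenever }u>4^{-j-1}.
\end{equation}

\subsection{The rotation}

Let $L=d/16$. View a vector in $\R^d$ as a $16\times L$ array whose rows, called \emph{lanes}, are runs of $L$ consecutive coordinates. We partition each lane into intervals called \emph{tiles}. Let $J$ be the largest integer with $16\cdot8^J\le L$. For $0\le j<J$, cut the positions $[4^{-j-1}L,\,4^{-j}L)$ into tiles of length $16\cdot2^j$. Cut the remaining positions $[0,\,4^{-J}L)$ into tiles of length $16\cdot2^J$. The endpoints of these ranges are multiples of $16\cdot2^J$, so every tile starts at a multiple of its length. If $n_p$ is the length of the tile containing position $p$, then summing geometric series gives
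\begin{equation}\label{eq:tiles}
\frac1L\sum_pn_p\le24,\qquad\frac1L\sum_pn_p^{3/2}\le C.
\end{equation}

Our rotation is
\[
Q_d=\NH_d\,B\,\Pi\,\Gamma,
\]
where all of the following random choices are independent.
\begin{enumerate}
\item $\Gamma$ applies a uniformly random $16\times16$ orthogonal matrix to each column of the array.
\item $\Pi$ applies a uniformly random permutation to each lane.
\item $B$ is block diagonal, with one block for each tile of each lane. The tile $I=[p,p+n)$ draws $u$ uniformly from $(p/L,(p+n)/L)$ and sets $A_I=A(u)\otimes H_{n/\nu(u)}$. If $\nu(u)>n$, we say that the tile \emph{overflows} and set $A_I=H_n$ instead. The block of $B$ on $I$ is the orthogonal matrix $\frac1nH_nA_I$.
\end{enumerate}
The matrix $\Gamma$ has at most $16d$ nonzero entries, and $B$ has at most $24d$ by~\eqref{eq:tiles}. Thus $Q_d$ and its inverse each take one FWHT, one permutation, and at most $40d$ multiply-add operations. The next lemma explains the choice of $B$.

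\begin{lemma}[Rewriting the rows]\label{lem:rows}
On a tile $I$ of length $n$, row $i$ of $H_dB$ equals row $(i\bmod n)$ of $A_I$, up to a common sign.
\end{lemma}
\begin{proof}
The tile starts at a coordinate $p$ of $\R^d$ that is a multiple of $n$. Hence $(H_d)_{i,p+r}=(-1)^{\langle i,p\rangle}(H_n)_{i\bmod n,\,r}$ for $0\le r<n$. The claim follows from $H_n\cdot\frac1nH_nA_I=A_I$.
\end{proof}

\subsection{Distance to a Gaussian with one transform}

\begin{theorem}[Scalar marginals]\label{thm:scalar}
For every unit vector $x\in\R^d$ and every index $i$, the coordinate $U=\sqrt d\,(Q_dx)_i$ satisfies $\E U^2=1$ and
\[
d_*(U,G)\le\frac Cd.
\]
\end{theorem}

\textbf{Proof intuition.} Because of $\Gamma$, the distribution of $U$ depends on row $i$ of $H_dB\Pi$ only through the squared norms of its $L$ columns. By Lemmas~\ref{lem:gadget} and~\ref{lem:rows}, each of these is $\chi^2_{16}$ apart from a negligible overflow event, just as for a Gaussian row. If they were independent, $U$ would be exactly Gaussian. Two columns interact only through shared tiles, and they share one with probability $\OO(1/d)$. We show that such an interaction changes the distribution of $U$ in proportion to the product of the input's squared norms on the two columns. These products sum to at most $1$, however sparse the input is. Appendix~\ref{app:scalar} gives the proof.

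\section{Applying the one-transform result to DRIVE and QUIC-FL}

For a unit input $x$ and a reconstruction $\hat x$, the vNMSE is $\E\|\hat x-x\|_2^2$. Suppose that a scheme quantizes the coordinates $U_i=\sqrt d\,(Q_dx)_i$ separately, with expected squared error $e(z)$ at the value $z$. Since $Q_d$ is orthogonal, its vNMSE is $\frac1d\sum_i\E e(U_i)$. QUIC-FL~\cite{quic} has this form with a bounded function $e$. It sends exactly the coordinates outside $[-t_p,t_p]$, where $\Pbb(|G|>t_p)=p$. DRIVE~\cite{drive} reconstructs $\hat x=S\,Q_d^\top\operatorname{sign}(Q_dx)$ for a scale $S$, with $\operatorname{sign}(0)=1$.

\begin{corollary}[Scalar quantizers]\label{cor:scalar}
The following hold for every unit input $x$.
\begin{enumerate}
\item If $e(z)\le a(1+z^2)$, then the vNMSE is within $Ca/d$ of $\E e(G)$. This includes QUIC-FL, whose expected fraction of exactly sent coordinates is $p+\OO(1/d)$.
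\item DRIVE with $S=\|Q_dx\|_1/d$ has vNMSE at most $1-\frac2\pi+\OO(1/d)$.
\item DRIVE with $S=\sqrt{\pi/(2d)}$ has vNMSE $\frac\pi2-1+\OO(1/d)$ and $\|\E\hat x-x\|_2^2=\OO(1/d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:scalar}, applied to $e/a$ and to an indicator function. For the others we adapt the reductions in~\cite{source}. Let $c=\E|G|=\sqrt{2/\pi}$. By Theorem~\ref{thm:scalar}, every unit vector $v$ satisfies $|d^{-1/2}\E\|Q_dv\|_1-c|\le\delta$, where $\delta=C/d$. Also,
\[
\|\hat x-x\|_2^2=1-2S\|Q_dx\|_1+S^2d.
\]
For the first scale, the expectation is $1-\E\|Q_dx\|_1^2/d\le1-c^2+2c\delta$ by Jensen's inequality. For the second, it is $c^{-2}-1+\OO(\delta)$.

To bound the bias, let $\mu=c\,\E\hat x$. For every unit vector $v$,
\[
\langle\mu,v\rangle=d^{-1/2}\,\E\langle\operatorname{sign}(Q_dx),Q_dv\rangle\le d^{-1/2}\,\E\|Q_dv\|_1,
\]
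with equality when $v=x$. Hence $\|\mu\|_2\le c+\delta$ and $\langle\mu,x\rangle\ge c-\delta$, which give $\|\mu-cx\|_2^2\le4c\delta+\delta^2$.
\end{proof}

\section{Beyond scalar quantization: One transform for VQ}\label{sec:vq}

VQ needs the coordinates of a block to be nearly independent. The coordinates of $Q_dx$ all use the same matrices $A_I$, so we do not expect this of $Q_d$ itself. We obtain it by moving some layers of the FWHT in front of the linear-time stage.

\subsection{Splitting the transform}

Let $N\le d/256$ be a power of two, let $d'=d/N$, and view vectors as $N\times d'$ arrays. The rotation $Q_{d,N}$ has two stages.
\begin{enumerate}
\item Apply a uniformly random signed permutation of all $d$ entries, and then apply $\NH_N$ to each column.
\item Apply an independent copy of $Q_{d'}$ to each row.
\end{enumerate}
The Hadamard steps take $d\log_2N+d\log_2d'=d\log_2d$ additions and subtractions, exactly as one FWHT does. The remaining work is $\OO(d)$, uniformly in $N$. When $N$ is constant, the identity $I_N\otimes\NH_{d'}=\NH_d(\NH_N\otimes I_{d'})$ also expresses $Q_{d,N}$ as linear-time preprocessing followed by one call to $\NH_d$.

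\begin{theorem}[Block marginals]\label{thm:block}
Let $x$ be a unit vector, and let $U\in\R^k$ consist of any $k\le N$ fixed entries of $\sqrt d\,Q_{d,N}x$ from distinct rows. Then
\[
d_*(U,Z)\le\frac{CkN}d\qquad\text{and}\qquad\frac1kW_2(U,Z)^2\le\frac{CN}d.
\]
\end{theorem}

\textbf{Proof intuition.} Given the first stage, the entries of $U$ are independent. By Theorem~\ref{thm:scalar}, each is close to a Gaussian whose variance is $N$ times the squared norm of its row. This quantity is a norm estimate of the kind used in CountSketch~\cite{countsketch}, with mean $1$ and variance at most $2N/d$. As its mean is exact, its fluctuations matter only at second order. Appendix~\ref{app:block} gives the proof.

\subsection{Codebook universality for growing blocks}

For a nonempty codebook $\mathcal C\subset\R^k$, let $\mathcal E(\mathcal C,V)=\frac1k\E\dist(V,\mathcal C)^2$ be the expected squared error per coordinate. We take $N=k$ and use the columns of the output array as the blocks.

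\begin{corollary}[Arbitrary codebooks]\label{cor:vq}
Let $k\le d/256$ be a power of two, let $x$ be a unit vector, and let $U$ be a column of $\sqrt d\,Q_{d,k}x$. For every nonempty $\mathcal C\subset\R^k$,
\[
\Big|\sqrt{\mathcal E(\mathcal C,U)}-\sqrt{\mathcal E(\mathcal C,Z)}\Big|\le C\sqrt{\frac kd},
\qquad
\big|\mathcal E(\mathcal C,U)-\mathcal E(\mathcal C,Z)\big|\le C\big(1+\mathcal E(\mathcal C,Z)\big)\frac{k^2}d.
\]
\end{corollary}
\begin{proof}
The function $\dist(\cdot,\mathcal C)$ is $1$-Lipschitz. The first claim thus follows from the $W_2$ bound and the triangle inequality in $L^2$. For the second, square the inequality $\dist(v,\mathcal C)\le\|v\|_2+\|Z\|_2+\dist(Z,\mathcal C)$ and average over $Z$. This gives $\frac1k\dist(v,\mathcal C)^2\le3(1+\mathcal E(\mathcal C,Z))(1+\|v\|_2^2/k)$, so the $d_*$ bound applies.
\end{proof}

The constants do not depend on the size or the radius of the codebook. In particular, the corollary covers lattice codes and trellis codes whose block length grows with $d$.

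\subsection{The error of a single draw}

Like the guarantees in~\cite{source}, the bounds above are in expectation over the rotation. For small $N$, one draw need not be representative: under $Q_d$, a basis vector meets only $16$ tiles. Increasing $N$ gives concentration at no extra cost in operations, in exchange for a weaker bound on the expectation.

\begin{theorem}[Concentration]\label{thm:draw}
Let $x$ be a unit vector and let $k$ divide $N$. Cut each column of $\sqrt d\,Q_{d,N}x$ into blocks of $k$ consecutive entries, and call the resulting blocks $U^{(1)},\dots,U^{(d/k)}$. If $|f(v)|\le1+\|v\|_2^2/k$, then
\[
\E\bigg|\frac kd\sum_{r=1}^{d/k}f(U^{(r)})-\E f(Z)\bigg|\le C\bigg(\sqrt{\frac kN}+\sqrt{\frac{kN}d}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:draw}. For fixed $k$ and $N=\Theta(\sqrt d)$, the expected error is within $\OO(d^{-1/2})$ of its Gaussian value, which is the bound that~\cite{source} proves for three RHTs. The error of a single draw is then typically within $\OO(d^{-1/4})$ of that value.

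\section{Lower bounds: The cost of the random signs}

A \emph{gate} is an orthogonal map acting on two coordinates. Let $g(M)$ be the least number of gates needed to write an orthogonal matrix $M$ as a product of gates and signed permutations. The FWHT gives $g(\NH_d)\le\frac d2\log_2d$, and any orthogonal matrix of order $n$ needs at most $n(n-1)/2$ gates. By~\eqref{eq:tiles},
\[
g(B\Pi\Gamma)\le19d\qquad\text{and}\qquad g(Q_d)\le\frac d2\log_2d+19d.
\]
Our lower bounds on the number of gates use Ailon's matrix entropy, $\Ent(M)=-\sum_{i,j}M_{ij}^2\log_2M_{ij}^2$.

\medskip
\noindent\textbf{Inequality (2.1) of~\cite{ailon}.} Multiplying an orthogonal matrix on the left by a gate increases its entropy by at most $2$.
\medskip

Signed permutations preserve the entropy and $\Ent(I)=0$, so $\Ent(M)\le2g(M)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $Q$ be a random orthogonal matrix such that $\dtv(\sqrt d\,(Qx)_i,G)\le\epsilon\le1$ for all unit vectors $x$ and all $i$. Then:
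\begin{enumerate}
\item $\epsilon\ge\frac1{42d}$.
\item $\E g(Q)\ge(1-4\sqrt\epsilon)\,\frac d2\log_2d-2d$.
\item If $Q=\NH_dDM$, where $\NH_dD$ is an RHT independent of $M$, then $\E g(M)\ge\frac d2\log_2\frac1{42\epsilon}$.
\end{enumerate}
Claims 1 and 3 also hold with $W_1$ in place of $\dtv$.
\end{theorem}

\begin{proof}
For $|z|\le1$, we have $0<\cos z\le\exp(-z^2/2-z^4/12)$. Thus, for a unit vector $y$ and independent uniform signs $\varepsilon_j$,
\begin{equation}\label{eq:cos}
\E\cos G-\E\cos\Big(\sum_j\varepsilon_jy_j\Big)=e^{-1/2}-\prod_j\cos y_j\ge e^{-1/2}\big(1-e^{-\|y\|_4^4/12}\big)\ge\frac{\|y\|_4^4}{21}.
\end{equation}
In either metric, the hypothesis implies $|\E\cos(\sqrt d\,(Qx)_i)-\E\cos G|\le2\epsilon$.

\textbf{Claim 1.} Let $x$ be uniform on the sphere and independent of $Q$. By rotation invariance, $\sqrt d\,(Qx)_i$ is distributed as $\sum_j\varepsilon_jx_j$. Now apply~\eqref{eq:cos} and $\|x\|_4^4\ge1/d$.

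\textbf{Claim 2.} Let $X=dQ_{ij}^2$ for a uniformly random pair $(i,j)$. Then $\E X=1$, $X\le d$, $\dtv(X,G^2)\le\epsilon$, and
\[
\E\Ent(Q)=d\log_2d-d\,\E[X\log_2X].
\]
Let $R=\epsilon^{-1/2}$. Since $X\log_2X\le X^2$, the event $X\le R$ contributes at most $\E G^4+\epsilon R^2=4$ to $\E[X\log_2X]$. Moreover,
\[
\E[X\one_{X>R}]=1-\E[X\one_{X\le R}]\le\E[G^2\one_{G^2>R}]+\epsilon R\le\frac3R+\epsilon R=4\sqrt\epsilon,
\]
so the event $X>R$ contributes at most $4\sqrt\epsilon\log_2d$. The claim follows from $\Ent(Q)\le2g(Q)$.

\textbf{Claim 3.} Let $x$ be a basis vector, so that $y=Mx$ is a column of $M$. Applying~\eqref{eq:cos} conditionally on $M$ gives $\E\|y\|_4^4\le42\epsilon$. Two applications of Jensen's inequality yield
\[
\E\Big[-\sum_iy_i^2\log_2y_i^2\Big]\ge\E\big[-\log_2\|y\|_4^4\big]\ge\log_2\frac1{42\epsilon}.
\]
Summing over the $d$ columns and using $\Ent(M)\le2g(M)$ finishes the proof.
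\end{proof}

For $\epsilon=\OO(1/d)$, Claim 2 shows that $g(Q_d)$ is optimal up to $\OO(d)$. Claim 3 shows that the preprocessing before a final RHT would by itself need $\frac d2\log_2d-\OO(d)$ gates. It also shows that more randomness can hurt. If we insert independent signs between $B$ and $\NH_d$ in $Q_d$, the worst-case error rises from $\OO(1/d)$ to a positive constant.

\section{Conclusion}

Worst-case Gaussian guarantees do not require repeated Hadamard transforms. One transform and oblivious linear-time work reach the optimal rate $1/d$ for scalar quantization and for blocks of fixed size, and they give codebook universality for all block sizes $o(d)$.

Our savings are asymptotic, and we make no claim about running time in practice. At current dimensions, $40d$ multiply-adds cost more than a second FWHT. The rotation also has $\OO(d)$ real parameters, and drawing it requires samples from the Wang--Wang coupling. This is one fixed distribution on $\R^8$, for which we have not given a closed form. A version of Lemma~\ref{lem:gadget} with smaller matrices and a simple sampler would therefore be useful. We also leave open whether one transform and linear-time work can give error $\OO(1/d)$ in expectation together with fluctuations $\OO(d^{-1/2})$ for a single draw, as a URR does.

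\appendix

\section{Deferred analysis for Section~\ref{sec:one}}\label{app:scalar}

We use Lindeberg's replacement method, as in Chatterjee's treatment of exchangeable variables~\cite{chatterjee}, with a transposition coupling of the kind used in combinatorial central limit theorems~\cite{bolthausen}. The method needs smooth test functions, so we first show that $\Gamma$ supplies the smoothness. Throughout, $\theta,\theta_0,\theta_1,\dots$ are independent copies of the first coordinate of a uniform point on the unit sphere in $\R^{16}$.

\subsection{A smoothing lemma}

\begin{lemma}\label{lem:smooth}
Let $f\in C_c^\infty(\R)$ satisfy $|f(z)|\le1+z^2$, and define $F(s)=\E f\big(\sum_r\sqrt{s_r}\,\theta_r\big)$ for $s\in[0,\infty)^L$. If $j\ne l$ and $\sigma=\sum_rs_r>0$, then
\[
|\partial_j\partial_lF(s)|\le C(1+\sigma^{-2}).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Differentiating.} Let $\beta$ be the first coordinate of a uniform point in the unit ball of $\R^{16}$. The densities of $\theta$ and $\beta$ are proportional to $(1-z^2)_+^{13/2}$ and $(1-z^2)_+^{15/2}$. Both are six times continuously differentiable on $\R$. Integration by parts gives $\E[\theta h(\theta)]=\frac1{16}\E h'(\beta)$ for smooth $h$, where the constant is determined by $\E\theta^2=\frac1{16}$. Consequently,
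\[
\frac d{ds}\E h(\sqrt s\,\theta)=\frac1{32}\E h''(\sqrt s\,\beta),
\]
including as a one-sided derivative at $s=0$. Applying this in $s_j$ and in $s_l$ shows that $\partial_j\partial_lF(s)=32^{-2}\,\E f^{(4)}(X_1)$, where $X_1$ is the first coordinate of $X=\sum_r\sqrt{s_r}\,V_r\in\R^{16}$. Here the $V_r$ are independent, $V_j$ and $V_l$ are uniform in the ball, and the others are uniform on the sphere.

\textbf{Step 2: Removing the derivatives from $f$.} The vector $X$ is rotation invariant. Thus $X_1$ is distributed as $\rho\theta$, where $\rho=\|X\|_2$ is independent of $\theta$ and positive almost surely. If $p$ is the density of $\theta$, four integrations by parts give
\[
\big|\E[f^{(4)}(\rho\theta)\mid\rho]\big|=\rho^{-4}\Big|\int_{-1}^1f(\rho z)\,p^{(4)}(z)\,dz\Big|\le C\rho^{-4}(1+\rho^2)\le C(1+\rho^{-4}).
\]
It remains to prove that $\E\rho^{-4}\le C\sigma^{-2}$.

\textbf{Step 3: The negative moment.} The characteristic functions of $\theta$ and $\beta$ are $1-\Theta(\tau^2)$ near $\tau=0$, have modulus less than $1$ for $\tau\ne0$, and are $\OO(|\tau|^{-6})$ at infinity. Hence there is an absolute constant $c>0$ such that both have modulus at most $(1+c\tau^2)^{-3}$ for all $\tau$. For an independent $Z\sim\mathcal N(0,I_{16})$ and $\lambda>0$,
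\[
\E e^{-\lambda\rho^2/2}=\E e^{\mathrm i\sqrt\lambda\langle Z,X\rangle}\le\E\prod_r\big(1+c\lambda s_r\|Z\|_2^2\big)^{-3}\le\E\big(1+c\lambda\sigma\|Z\|_2^2\big)^{-3}.
\]
Since $\rho^{-4}=\frac14\int_0^\infty\lambda e^{-\lambda\rho^2/2}\,d\lambda$ and $\int_0^\infty\lambda(1+a\lambda)^{-3}\,d\lambda=\frac1{2a^2}$, we conclude that
\[
\E\rho^{-4}\le\frac{\E\|Z\|_2^{-4}}{8c^2\sigma^2}\le C\sigma^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
The total variation norm of a finite signed measure on $\R$ can be computed with test functions in $C_c^\infty$. It therefore suffices to bound $|\E f(U)-\E f(G)|$ for $f\in C_c^\infty(\R)$ with $|f(z)|\le1+z^2$.

\textbf{Step 1: Reduction to a weighted sum.} Let $\alpha_j$ be the squared norm of column $j$ of the input array, so that $\sum_j\alpha_j=1$. Let $t^\kappa_p$ be the square of the entry of row $i$ of $H_dB$ at position $p$ of lane $\kappa$. The squared entries of row $i$ of $H_dB\Pi$ are $T^\kappa_j=t^\kappa_{\pi_\kappa(j)}$, where the $\pi_\kappa$ are independent uniform permutations. Let $S_j=\sum_\kappa T_j^\kappa$. Since $\Gamma$ rotates the columns independently and uniformly, $U$ is distributed as
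\begin{equation}\label{eq:rep}
\sum_{j=0}^{L-1}\sqrt{\alpha_jS_j}\;\theta_j,
\end{equation}
with the $\theta_j$ independent of $S$. By Lemma~\ref{lem:rows}, the values $t_p^\kappa$ average to $1$ on each tile. Thus $\E S_j=16$ and $\E U^2=1$.

\textbf{Step 2: Removing overflows.} On each overflowing tile, replace all the values $t_p^\kappa$ by a single sample from the profile of that tile's matrix $A(u)$. We check that this has a negligible effect. By~\eqref{eq:fits}, a tile can overflow only if its length is $16\cdot2^J$ and its parameter satisfies $u\le\eta$, where
\[
\eta=\Pbb(\nu\ge16\cdot2^{J+1})\le2^{J+4}e^{-2^{J+1}}.
\]
Within a lane, the parameters have disjoint ranges and densities at most $L$. Hence some tile overflows with probability at most $d\eta$. This is $\OO(d^{-4})$, because $2^{J+1}>(d/256)^{1/3}$.

After the replacement, the lanes are independent, and the array $t=(t_p)_p$ of each lane has two properties:
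\begin{itemize}
\item[(a)] Its restrictions to different tiles are independent.
\item[(b)] If $q$ is an independent uniform position, then $t_q$ is distributed as $G^2$.
\end{itemize}
Property (b) holds because the parameter $u$ of the tile containing $q$ is uniform on $(0,1)$, and given the tile and $u$, the value $t_q$ follows the profile of $A(u)$. In particular, each $S_j$ is now $\chi^2_{16}$.

The square of~\eqref{eq:rep} is at most $\sum_jS_j$, which has $L^2$ norm $\OO(d)$ both before and after the replacement. By Cauchy--Schwarz, the replacement changes $\E f(U)$ by $\OO(d\cdot d^{-2})$. From now on, we use the modified arrays.

\textbf{Step 3: A coupling within one lane.} Fix $j$ and omit the lane index, so that $T_l=t_{\pi(l)}$. Draw an independent uniform position $q$ and an independent copy $t'$ of $t$, and let $I(q)$ be the tile containing $q$. Let $\hat t$ agree with $t'$ on $I(q)$ and with $t$ elsewhere. Let $\hat\pi$ be $\pi$ followed by the transposition of $\pi(j)$ and $q$, and set $\hat T_l=\hat t_{\hat\pi(l)}$. We record three facts.
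\begin{itemize}
\item $\hat T$ has the same distribution as $T$. Indeed, given $q$, the permutation $\hat\pi$ is uniform among those sending $j$ to $q$, so it is uniform overall. By (a), given $(\pi,q)$, the array $\hat t$ is distributed as $t$.
\item $\hat T_j=t'_q$ is independent of $T$, and it is distributed as $G^2$ by (b).
\item For $l\ne j$, we have $\hat T_l=T_l$ outside the event $E_l=\{\pi(l)\in I(q)\}$.
\end{itemize}
Let $m_p=\E[1+t_p^2]$ and $\bar m=\frac1L\sum_pn_pm_p$. By H\"older's inequality, \eqref{eq:tiles}, and (b),
\[
\bar m\le\Big(\frac1L\sum_pn_p^{3/2}\Big)^{2/3}\Big(\E(1+G^4)^3\Big)^{1/3}\le C.
\]
Fix $l\ne j$. Conditioning on $q$ gives $\E[(1+\hat T_j^2)\one_{E_l}]=\bar m/L$, and conditioning on $\pi(l)$ gives $\E[T_l^2\one_{E_l}]\le\bar m/L$. Next, $\E[\hat T_l^2\one_{E_l}]\le\E[m_{\hat\pi(l)}\one_{E_l}]$, and we split this expectation in two. If $q\ne\pi(l)$, then $\hat\pi(l)=\pi(l)$, which contributes at most $\bar m/L$. The event $q=\pi(l)$ has probability $1/L$ given $\pi$, and on it $\hat\pi(l)=\pi(j)$. It contributes $\E[m_{\pi(j)}]/L\le\bar m/L$. Using $(1+a)(b+c)\le1+a^2+b^2+c^2$, we obtain
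\begin{equation}\label{eq:couple}
\E\big[(1+\hat T_j)\,|\hat T_l-T_l|\big]\le\frac{4\bar m}L\le\frac Cd\qquad(l\ne j).
\end{equation}

\textbf{Step 4: Replacing one column at a time.} Let $\Psi(v)=F(\alpha_0v_0,\dots,\alpha_{L-1}v_{L-1})$, with $F$ as in Lemma~\ref{lem:smooth}. That lemma and the convexity of $z\mapsto z^{-2}$ give, for $j\ne l$ and positive $v$,
\begin{equation}\label{eq:psi}
|\partial_j\partial_l\Psi(v)|\le C\alpha_j\alpha_l\sum_r\alpha_r(1+v_r^{-2}).
\end{equation}
Let $Y_0,\dots,Y_{L-1}$ be independent $\chi^2_{16}$ variables, independent of everything else. The variables $\sqrt{Y_j}\,\theta_j$ are independent standard Gaussians, so $\E\Psi(Y)=\E f(G)$. We must therefore bound
\[
\E\Psi(S)-\E\Psi(Y)=\sum_j\Delta_j,\qquad
\Delta_j=\E\Psi(Y_{<j},S_j,S_{>j})-\E\Psi(Y_{<j},Y_j,S_{>j}).
\]
Fix $j$, apply Step 3 independently in all lanes, and let $\hat S=\sum_\kappa\hat T^\kappa$. Then $\hat S$ is distributed as $S$, while $\hat S_j$ is $\chi^2_{16}$ and independent of $S$. Hence
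\[
\Delta_j=\E\Big[\Psi(Y_{<j},\hat S_j,\hat S_{>j})-\Psi(Y_{<j},\hat S_j,S_{>j})-\Psi(Y_{<j},1,\hat S_{>j})+\Psi(Y_{<j},1,S_{>j})\Big],
\]
where the last two terms may be included because they have the same expectation. The bracket is a mixed second difference. Writing it as a double integral and applying~\eqref{eq:psi} gives
\[
|\Delta_j|\le C\alpha_j\sum_{l>j}\sum_r\alpha_l\alpha_r\sum_\kappa
\E\Big[(1+\hat S_j)\,|\hat T_l^\kappa-T_l^\kappa|\,\big(1+Y_r^{-2}+S_r^{-2}+\hat S_r^{-2}\big)\Big].
\]

\textbf{Step 5: Separating the lanes.} Fix $\kappa$, and let $S'=S-T^\kappa$ and $\hat S'=\hat S-\hat T^\kappa$. These vectors are independent of lane $\kappa$ and its coupling, and each of their entries is $\chi^2_{15}$. Since $1+\hat S_j\le(1+\hat T_j^\kappa)(1+\hat S'_j)$, the last expectation is at most
\[
\E\big[(1+\hat T_j^\kappa)\,|\hat T_l^\kappa-T_l^\kappa|\big]\cdot
\E\Big[(1+\hat S'_j)\big(1+Y_r^{-2}+(S'_r)^{-2}+(\hat S'_r)^{-2}\big)\Big].
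\]
The first factor is at most $C/d$ by~\eqref{eq:couple}. The second is at most $C$ by Cauchy--Schwarz, since $\chi^2_{15}$ and $\chi^2_{16}$ have finite moments of orders $2$ and $-4$. Thus $|\Delta_j|\le C\alpha_j/d$. Summing over $j$ proves the theorem.
\end{proof}

\section{Deferred analysis for Section~\ref{sec:vq}}

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

\begin{proof}
Let $\mathcal F$ denote the randomness of the first stage, and let $y_\xi\in\R^{d'}$ be row $\xi$ of its output. Define $\sigma_\xi=\sqrt N\,\|y_\xi\|_2$ and $V_\xi=\sigma_\xi^2-1$. Below, $\xi$ ranges over the $k$ rows used by $U$, and $V=(V_\xi)_\xi\in\R^k$.

\textbf{Step 1: The row norms.} Let $\varepsilon_a$ be the random sign given to $x_a$, and write $a\sim b$ if $x_a$ and $x_b$ are placed in the same column. Expanding the squared norm gives
\[
V_\xi=2\sum_{a<b}\pm\,\varepsilon_a\varepsilon_b\,x_ax_b\,\one_{a\sim b},
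\]
where the signs $\pm$ depend only on $\xi$ and the permutation. The products $\varepsilon_a\varepsilon_b$ are orthonormal and centered. Therefore,
\begin{equation}\label{eq:V}
\E V_\xi=0,\qquad\E V_\xi^2=4\cdot\frac{N-1}{d-1}\sum_{a<b}x_a^2x_b^2\le\frac{2N}d.
\end{equation}

\textbf{Step 2: Conditioning on the first stage.} Given $\mathcal F$, we have $U_\xi=\sigma_\xi X_\xi$, where the $X_\xi$ are independent. By Theorem~\ref{thm:scalar} in dimension $d'$, each has second moment $1$ and satisfies $d_*(X_\xi,G)\le CN/d$. (If $y_\xi=0$, let $X_\xi$ be an independent Gaussian.)

Fix $f$ with $|f(z)|\le1+\|z\|_2^2/k$, and define
\[
\Phi(v)=\E f\Big(\big(\sqrt{1+v_\xi}\,Z_\xi\big)_\xi\Big)\quad\text{for }v\in[-1,\infty)^k,\qquad
\tau=1+\frac1k\sum_\xi\sigma_\xi^2.
\]
Replace the $X_\xi$ by independent Gaussians one at a time. At each step, averaging $f$ over the other coordinates leaves a function of $X_\xi$ that is bounded in absolute value by $\tau(1+X_\xi^2)$. Hence
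\begin{equation}\label{eq:cond}
\big|\E[f(U)\mid\mathcal F]-\Phi(V)\big|\le\frac{CkN}d\,\tau,\qquad\text{where }\E\tau=2.
\end{equation}

\textbf{Step 3: Expanding in the variances.} We claim that
\begin{equation}\label{eq:taylor}
\|\nabla\Phi(0)\|_2\le C,\qquad
\big|\Phi(v)-\Phi(0)-\langle\nabla\Phi(0),v\rangle\big|\le C\|v\|_2^2\quad\text{for all }v\in[-1,\infty)^k.
\end{equation}
First suppose that $\|v\|_2\le\frac12$. For $\lambda\in[0,1]$, let $p_\lambda(z)$ be the density of independent centered Gaussians with variances $1+\lambda v_\xi$. Set $b_\xi=v_\xi/(1+\lambda v_\xi)$ and $\zeta_\xi=z_\xi/\sqrt{1+\lambda v_\xi}$. Differentiating in $\lambda$ gives
\[
\frac{\partial_\lambda p_\lambda}{p_\lambda}=\frac12\sum_\xi b_\xi(\zeta_\xi^2-1),\qquad
\frac{\partial_\lambda^2p_\lambda}{p_\lambda}=\Big(\frac{\partial_\lambda p_\lambda}{p_\lambda}\Big)^2+\sum_\xi b_\xi^2\Big(\frac12-\zeta_\xi^2\Big).
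\]
Under $p_\lambda$, the $\zeta_\xi$ are independent standard Gaussians, and $\|b\|_2\le2\|v\|_2$. The first expression is a sum of independent centered terms, so its $L^4(p_\lambda)$ norm is at most $C\|v\|_2$. The second thus has $L^2(p_\lambda)$ norm at most $C\|v\|_2^2$. Also, $\|f\|_{L^2(p_\lambda)}\le1+\frac32\sqrt3$. By Cauchy--Schwarz, the first two derivatives of $\lambda\mapsto\Phi(\lambda v)$ are at most $C\|v\|_2$ and $C\|v\|_2^2$ in absolute value. This proves the gradient bound, and Taylor's theorem gives the remainder bound for $\|v\|_2\le\frac12$.

If $\|v\|_2>\frac12$, then $|\Phi(v)|\le2+\|v\|_2$, $|\Phi(0)|\le2$, and $|\langle\nabla\Phi(0),v\rangle|\le C\|v\|_2$. Each of these is at most $C\|v\|_2^2$, which completes the proof of~\eqref{eq:taylor}.

Now set $v=V$ and take expectations. The linear term vanishes by~\eqref{eq:V}, so
\[
|\E\Phi(V)-\E f(Z)|\le C\,\E\|V\|_2^2\le\frac{CkN}d.
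\]
Together with~\eqref{eq:cond}, this proves the bound on $d_*(U,Z)$.

\textbf{Step 4: The Wasserstein bound.} Given $\mathcal F$, couple each $X_\xi$ maximally with a standard Gaussian $Z_\xi$, independently over $\xi$. On the event $X_\xi\ne Z_\xi$, the two variables are distributed according to the positive and negative parts of the difference of their distributions. Therefore,
\[
\E\big[(X_\xi-Z_\xi)^2\mid\mathcal F\big]\le2\,\E\big[(X_\xi^2+Z_\xi^2)\one_{X_\xi\ne Z_\xi}\mid\mathcal F\big]\le2\,d_*(X_\xi,G)\le\frac{CN}d.
\]
The vector $Z=(Z_\xi)_\xi$ is standard Gaussian and independent of $\mathcal F$. Using $\E\sigma_\xi^2=1$, $|\sigma_\xi-1|\le|V_\xi|$, and~\eqref{eq:V}, we get
\[
\E(U_\xi-Z_\xi)^2\le2\,\E\big[\sigma_\xi^2(X_\xi-Z_\xi)^2\big]+2\,\E(\sigma_\xi-1)^2\le\frac{CN}d.
\]
Averaging over $\xi$ gives the bound on $W_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:draw}}\label{app:draw}

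\begin{proof}
Let $\bar\Lambda=\frac kd\sum_rf(U^{(r)})$. Both $\bar\Lambda$ and $\E f(Z)$ lie in $[-2,2]$, so we may assume that $kN\le d$. Group the rows into $N/k$ \emph{bands} of $k$ consecutive rows. Let $\Lambda_b$ be the average of $f$ over the $d'$ blocks of band $b$, so that $\bar\Lambda$ is the average of the $\Lambda_b$. Define $\tau_b$ and $V^{(b)}$ for the rows of band $b$ as $\tau$ and $V$ were defined in Appendix~\ref{app:block}.

\textbf{Step 1: Fluctuations from the second stage.} The second stage preserves the norm of each row. Hence the squared entries of row $\xi$ of $\sqrt d\,Q_{d,N}x$ average to $\sigma_\xi^2$, and $|\Lambda_b|\le\tau_b$. By~\eqref{eq:V}, $\E\tau_b^2\le C$. Given $\mathcal F$, the $\Lambda_b$ are independent, so
\[
\E\big(\bar\Lambda-\E[\bar\Lambda\mid\mathcal F]\big)^2\le\frac{Ck}N.
\]

\textbf{Step 2: Fluctuations from the first stage.} Apply~\eqref{eq:cond} to each block of band $b$, followed by~\eqref{eq:taylor} and~\eqref{eq:V}. This gives
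\[
\E\big|\E[\Lambda_b\mid\mathcal F]-\E f(Z)\big|\le C\Big(\frac{kN}d+\E\|V^{(b)}\|_2+\E\|V^{(b)}\|_2^2\Big)\le C\sqrt{\frac{kN}d}.
\]
Averaging over the bands and adding the square root of the bound from Step 1 proves the theorem.
\end{proof}

\end{document}
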